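# Self-Defense under Constraints: Simultaneously Optimal QIF Solutions and Application to Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

In the self-defense problem of Quantitative Information Flow (QIF), a defender chooses one row of a channel whose other rows are fixed. Athanasiou, Chatzikokolakis and Palamidessi proved that, without constraints, a single row minimizes capacity against both an *exact-guessing* and an *$s$-distinguishing* adversary. They left the constrained case open.

We settle it for all compact convex constraints. A simultaneous optimum exists for every channel if and only if the feasible set is the base polytope of a polymatroid. This class contains the padding constraints used in website fingerprinting. For all other convex constraints, some row is within a factor $8/7$ of both optimal capacities. This constant is best possible, and we determine the whole trade-off curve. Finally, under linear budgets, doubling the budgets suffices to match both original optima at once, and the factor $2$ is best possible.

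## I. Introduction

A defender rarely knows what an adversary wants to learn. It is therefore useful to know when one defense is optimal against several adversaries, and how much is lost when none is.

Consider the administrator of a website $s$ whose encrypted traffic is being observed. An *exact-guessing* adversary wants to name the visited site. An *$s$-distinguishing* adversary only wants to know whether it is $s$. The administrator can alter the distribution of her own page sizes, but only in limited ways: pages can grow but not shrink, and bandwidth is costly.

Formally, the rows $C_t$, $t\ne s$, of a channel are given. The defender picks the remaining row $q$ from a feasible set $\mathcal F$, obtaining a channel $C^q$. The main theorem of Athanasiou et al. [1, Thm. 4] has two parts. First, the center of a smallest enclosing $L_1$-ball of the given rows, with the center restricted to $\mathcal F$, minimizes the $s$-distinguishing capacity. Second, *if every distribution is feasible*, this center also minimizes the exact-guessing capacity.

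The second part does not cover padding, which is the application studied in [1]. That paper ends by asking for solutions that are optimal for both adversaries under general constraints.

Our contributions are the following.

- For a fixed prior, we characterize the convex constraints that always admit a simultaneous optimum (Section IV).
- For an unknown prior, we prove our main result: a simultaneous optimum always exists exactly when $\mathcal F$ is a base polytope. It is then found by one linear program. We also characterize when *every* center is simultaneously optimal, and treat further leakage measures and several controlled rows (Section V).
- For arbitrary convex constraints, we show that ratios $\alpha$ (exact-guessing) and $\beta$ ($s$-distinguishing) can always be achieved together if and only if $\sqrt{\alpha-1}+\sqrt{\beta-1}\ge\sqrt{\beta/2}$. We also show that doubling linear budgets removes the loss (Section VI).
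- We apply these results to padding. With an average bandwidth budget, four page sizes already make the constants $8/7$ and $2$ tight (Section VII).

Proofs are in the Appendix.

### A. Related Work

The closest result is [1, Thm. 4], and we know of no later extension of it to constraints. Reed and Reiter [4] and Simon et al. [5] optimize padding to hide which of a server's files was requested. Khouzani and Malacaria [6] construct channels that are optimal for many entropies at once. They design the whole channel, for a known prior, under a cap on the number of secrets per output.

Submodularity is known to govern other problems of simultaneous optimization. Huber and Strassen [9] and Bednarski [10] relate it to least favorable pairs in binary testing. Fujishige [11] studies lexicographically optimal bases of polymatroids. Schoot Uiterkamp [12] characterizes base polyhedra by the existence of least majorized elements, that is, common minimizers of whole families of separable convex functions.

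Our fixed-prior result is close to this theory. The capacity problem differs in that the radius of an enclosing ball is not separable. Also, our converse may use only two objectives at a time, and both must come from one channel with three secrets.

Two of our tools are adapted from classical ones. Lemma 1 is a polymatroid form of the multiple exchange theorem of Brylawski, Greene and Woodall [13]–[15], and its proof follows the usual route through matroid union. Lemma 2 uses the standard description of base polytopes by the Lovász extension [7], [16].

## II. Preliminaries

*Notation.* The sets $\mathbb S$ of secrets and $\mathbb O$ of observations are finite, with $|\mathbb S|\ge2$. We write $\mathcal D(\mathbb O)$ for the distributions on $\mathbb O$, $\delta_o$ for a point mass and $\mathbf 1_A$ for an indicator vector. For $x\in\mathbb R^{\mathbb O}$, let $x(A)=\sum_{o\in A}x_o$ and $|x|=x(\mathbb O)$. The order $\le$, the minimum $\wedge$, the maximum $\vee$ and the positive part are taken componentwise. **Throughout, $\mathcal F\subseteq\mathcal D(\mathbb O)$ is nonempty, compact and convex.**

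The *excess* of a distribution $q$ over a vector $u\ge0$ is

$$E_u(q)=\sum_o(q_o-u_o)^+=1-|q\wedge u|=|q\vee u|-|u|. \tag{1}$$

It is convex in $q$. When $u$ is a distribution, it equals the total variation distance $\mathrm{tv}(q,u)=\frac12\|q-u\|_1$.

*Leakage and capacity.* For a prior $\pi$ and a gain function $g$, the posterior vulnerability is

$$V_g(\pi,C)=\sum_o\max_w\sum_t\pi_tC_{t,o}\,g(w,t).$$

Leakage is its ratio to the prior vulnerability $\max_w\sum_t\pi_tg(w,t)$. For a loss function, maxima become minima and the ratio is inverted. The capacity $\mathcal{ML}$ is the largest leakage over all priors [1], [2].

The gain $g_{\mathrm x}$ is $1$ for naming the secret and $0$ otherwise. For $\emptyset\ne P\subsetneq\mathbb S$, the gain $g_P$ is $1$ for correctly deciding whether the secret lies in $P$, and $0$ otherwise. The corresponding losses are $\ell_{\mathrm x}=1-g_{\mathrm x}$ and $\ell_P=1-g_P$. For $P=\{s\}$ we write $g_s,\ell_s$.

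**Fact 1** ([1, Thms. 1–3]; see also [2], [3]). *Let $d$ be the largest total variation distance between two rows of $C$. Let $d_P$ be the largest one between a row in $P$ and a row outside $P$. With $1/0=\infty$,*

$$\mathcal{ML}_{g_{\mathrm x}}(C)=\sum_o\max_tC_{t,o},\qquad \mathcal{ML}_{\ell_{\mathrm x}}(C)=\frac1{1-d},$$

$$\mathcal{ML}_{g_P}(C)=1+d_P,\qquad \mathcal{ML}_{\ell_P}(C)=\frac1{1-d_P}.$$

*The two objectives.* Put $M=\bigvee_{t\ne s}C_t$ and $r(q)=\max_{t\ne s}\mathrm{tv}(q,C_t)$. By Fact 1, the $g_{\mathrm x}$- and $g_s$-capacities of $C^q$ are

$$X(q)=|q\vee M|=|M|+E_M(q),\qquad Y(q)=1+r(q). \tag{2}$$

Their minima over $\mathcal F$ are denoted $X^*$ and $Y^*$. A *center* is a minimizer of $r$ over $\mathcal F$.

For $C^q$, the quantity $d$ is the maximum of $r(q)$ and a constant. So the $g_s$-, $\ell_s$- and $\ell_{\mathrm x}$-capacities are all nondecreasing functions of $r(q)$. We call $q\in\mathcal F$ *simultaneously optimal* if it minimizes these three capacities and the $g_{\mathrm x}$-capacity. Equivalently, $q$ is a center that minimizes $X$.

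*Polymatroids.* A *rank function* is a nondecreasing $f:2^{\mathbb O}\to\mathbb R$ with $f(\emptyset)=0$ that is submodular, meaning $f(A)+f(A')\ge f(A\cup A')+f(A\cap A')$. Define

$$I(f)=\{x\ge0: x(A)\le f(A)\ \text{for all }A\},\qquad B(f)=\{x\in I(f):|x|=f(\mathbb O)\}.$$

By a *base polytope* we mean a set $B(f)$ with $f(\mathbb O)=1$. We need one classical result.

**Fact 2** (sum of polymatroids; [7], [8, Ch. 44]). *For rank functions $f_1,f_2$, we have $I(f_1+f_2)=I(f_1)+I(f_2)$.*

Comparing total masses also gives $B(f_1+f_2)=B(f_1)+B(f_2)$.

## III. Merging two feasible rows

Base polytopes arise whenever restrictions are imposed page by page. Suppose page $i$ is requested with probability $\mu_i$. It may be served, with arbitrary randomization, as any observation in a nonempty set $N_i\subseteq\mathbb O$.

**Proposition 1.** *The resulting feasible set $\sum_i\mu_i\mathcal D(N_i)$ is a base polytope.*

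The unconstrained case of [1] is $N_i=\mathbb O$.

All our positive results for base polytopes use the next lemma. It combines two rows into one that is as good as the first below a threshold, and as good as the second above it.

**Lemma 1.** *Let $\mathcal B$ be a base polytope, $p,p'\in\mathcal B$ and $v\ge0$. There is $q\in\mathcal B$ with*

$$p\wedge v\le q\le p'\vee v\qquad\text{and}\qquad p+p'-q\in\mathcal B.$$

*Any such $q$ satisfies:*

1. *$E_u(q)\le E_u(p)$ whenever $0\le u\le v$;*
2. *$E_u(q)\le E_u(p')$ whenever $u\ge v$;*
3. *$c(q)\le c(p)+c(p')$ for every affine function $c$ that is nonnegative on $\mathcal B$.*

We call $q$ a *merge of $(p,p')$ at $v$*.

## IV. Simultaneous optimality for a fixed prior

For a fixed prior, minimizing the leakage for any of our gain or loss functions amounts to minimizing the corresponding posterior vulnerability. We also consider the adversary who may name $k$ secrets, whose vulnerability is $V_k$. Thus $V_1=V_{g_{\mathrm x}}$.

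**Theorem 1.** *If $\mathcal F$ is a base polytope, then for every channel and prior, a single $q\in\mathcal F$ minimizes $V_{g_s}(\pi,C^q)$ and $V_k(\pi,C^q)$ for all $1\le k<|\mathbb S|$. Otherwise, there are a channel and a prior for which $V_{g_s}$ and $V_{g_{\mathrm x}}$ have no common minimizer in $\mathcal F$.*

For instance, [1, Sec. IV] takes $\pi=(0.47,0.29,0.24)$, with $s$ the first secret and fixed rows $(0.05,0.95)$ and $(0.58,0.42)$. It exhibits two rows, each optimal for only one adversary. Theorem 1 shows that this conflict is avoidable. Indeed, $q=(0.3,0.7)$ has leakage $1$ for both.

## V. Simultaneous optimality for an unknown prior

### A. Existence of a simultaneous optimum

We now turn to capacities and state our main result.

**Theorem 2.** *The following are equivalent.*

- *(a) $\mathcal F$ is a base polytope.*
- *(b) For every channel and every $p\in\mathcal F$, some $q\in\mathcal F$ has $X(q)=X^*$ and $\mathrm{tv}(q,C_t)\le\mathrm{tv}(p,C_t)$ for all $t\ne s$.*
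- *(c) Every channel has a simultaneously optimal row in $\mathcal F$.*
- *(d) Every channel with three secrets has a simultaneously optimal row in $\mathcal F$.*

Three secrets cannot be replaced by two in (d), because $X=Y$ when there is only one fixed row. By Fact 1, statement (b) lets us make any defense $g_{\mathrm x}$-optimal without increasing the capacity for *any* predicate $P$.

Whenever simultaneous optima exist, they are exactly the minimizers of $X+r$. They are therefore given by the program

$$\begin{aligned}
\text{minimize}\quad&\rho+\textstyle\sum_oz_o\\
\text{subject to}\quad&q\in\mathcal F,\quad z\ge q,\quad z\ge M,\\
&y_t\ge0,\quad y_t\ge q-C_t,\quad\rho\ge|y_t|\qquad\forall t\ne s.
\end{aligned}$$

Besides the description of $\mathcal F$, it has $O(|\mathbb S||\mathbb O|)$ variables and constraints, like the enclosing-ball program of [1].

To obtain (b) for a given $p$, such as an approximate center, it suffices to minimize $X$ over $\{q\in\mathcal F:q\ge p\wedge M\}$. Once $M$ is known, the size of this program does not depend on $|\mathbb S|$.

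### B. Optimality of every center

Without constraints, [1] shows that *all* centers are simultaneously optimal. This stronger property survives under lower bounds on the entries of $q$, and under no other convex constraints.

**Theorem 3.** *Every center is simultaneously optimal, for every channel, if and only if $\mathcal F=\{q\in\mathcal D(\mathbb O):q\ge z\}$ for some $z\ge0$.*

### C. More measures and more rows

Two further measures can be optimized at no cost. The first is the Doeblin coefficient $\sum_o\min_tC_{t,o}$, the probability mass common to all rows. The second is the local differential privacy ratio $\gamma(C)$. This is the least $\gamma\ge1$ with $C_t\le\gamma C_{t'}$ for all $t,t'$, or $\infty$ if there is none.

**Proposition 2.** *If $\mathcal F$ is a base polytope, some simultaneously optimal row also maximizes the Doeblin coefficient of $C^q$ and minimizes $\gamma(C^q)$ over $\mathcal F$.*

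An administrator may also run a set $P$ of sites and wish to hide whether any of them was visited.

**Proposition 3.** *Let $\emptyset\ne P\subsetneq\mathbb S$. Suppose the rows outside $P$ are fixed, and each row $s\in P$ is chosen from its own base polytope $\mathcal F_s$. Then one joint choice minimizes the $g_P$-, $\ell_P$- and $g_{\mathrm x}$-capacities.*

## VI. Arbitrary convex constraints

By Theorem 2, every other convex constraint forces a compromise on some channel. The defender can either accept more leakage or relax the constraints. We determine the worst-case cost of each option.

### A. Approximate solutions

**Theorem 4.** *Let $\alpha,\beta\ge1$. The following are equivalent.*

- *For every $\mathbb O$, every $\mathcal F$ and every channel, some $q\in\mathcal F$ has $X(q)\le\alpha X^*$ and $Y(q)\le\beta Y^*$.*
- *$\sqrt{\alpha-1}+\sqrt{\beta-1}\ge\sqrt{\beta/2}$.*

*In particular, the best common ratio is $\alpha=\beta=8/7$. Moreover, every center $q$ has $X(q)\le\frac32X^*$.*

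The required row can be found on the segment between any center and any minimizer of $X$.

### B. Larger budgets

Let $\mathcal B$ be a base polytope, and let $c_1,\dots,c_k$ be affine costs that are nonnegative on $\mathcal B$. For a budget vector $b$, put

$$\mathcal F(b)=\{q\in\mathcal B:c_i(q)\le b_i\ \text{for all }i\}.$$

Every feasible set given by finitely many linear inequalities has this form: take $\mathcal B=\mathcal D(\mathbb O)$ and subtract from each linear function its minimum.

**Theorem 5.** *Suppose $\mathcal F(b)\ne\emptyset$. For every channel there is $q\in\mathcal F(2b)$ such that*

$$\mathcal{ML}_h(C^q)\le\min_{p\in\mathcal F(b)}\mathcal{ML}_h(C^p)\qquad\text{for all }h\in\{g_s,\ell_s,g_{\mathrm x},\ell_{\mathrm x}\}.$$

*The factor $2$ cannot be reduced, even for a single cost.*

## VII. Use-case: Padding

### A. Limits on individual pages

Let $\mathbb O=\{1,\dots,m\}$ be the page sizes and $\hat q$ the site's original size distribution. The padding constraint of [1] is the case $\mu=\hat q$, $N_i=\{i,\dots,m\}$ of Proposition 1. Limiting each page to a fixed multiple of its size, as in [4], [5], only changes the sets $N_i$.

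In both cases Theorem 2 gives a simultaneous optimum. This accounts for an observation in [1, Table III], where the computed center also reached the optimal exact-guessing capacity $8.78$. Some center always does so.

An arbitrary center need not. Take $m=3$, $\hat q=\delta_2$ and fixed rows $\delta_1,\delta_2$. Every feasible row has $r=1$ and is thus a center. Yet $X(\delta_3)=3$ and $X(\delta_2)=2$, which attains the bound $3/2$ of Theorem 4.

### B. A limit on average bandwidth

Now let $\mathcal B$ be the set of all paddings of $\hat q$, and bound the expected overhead $c(q)=\sum_oo\,(q_o-\hat q_o)$. Consider

$$\hat q=(\tfrac12,0,\tfrac12,0),\qquad b=\tfrac12,\qquad
C^q=\begin{bmatrix}q_1&q_2&q_3&q_4\\0&0&0&1\\0&\frac12&0&\frac12\\0&0&\frac12&\frac12\end{bmatrix}.$$

**Proposition 4.** *Over $\mathcal F(b)$ this instance has $X^*=2$ and $Y^*=3/2$. Every $q\in\mathcal F(b)$ has $\max\{X(q)/X^*,Y(q)/Y^*\}\ge8/7$. Every $q\in\mathcal B$ with $X(q)\le X^*$ and $Y(q)\le Y^*$ has $c(q)\ge2b$.*

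Here the budget pays for padding only one of the two pages by one unit. Padding the small page is optimal against exact guessing, while padding the large page is optimal against distinguishing.

## VIII. Discussion and conclusions

The simultaneous optimality proved in [1] for unconstrained rows extends to all base polytopes and to no other compact convex feasible sets. In practice, limits on individual pages never force a choice between the two adversaries, whereas a shared bandwidth budget can. The worst-case cost of that choice is a factor $8/7$ in capacity or a factor $2$ in budget.

The ratios in Theorem 4 concern the gain-based capacities $X$ and $Y$. We do not claim them for the loss-based capacities. As in [1], the adversary sees a single observation. Repeated observations are a natural next question, since the capacities then lose the form (2).

## Appendix

### A. Proofs of Section III

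**Proof of Proposition 1.** Let $f_i(A)=\mu_i$ if $A\cap N_i\ne\emptyset$, and $f_i(A)=0$ otherwise. This is a rank function with $B(f_i)=\mu_i\mathcal D(N_i)$. By Fact 2 the feasible set is $B(\sum_if_i)$, and $\sum_if_i(\mathbb O)=1$. ∎

**Proof of Lemma 1.** Write $\mathcal B=B(f)$ and set

$$e=(p'-p)^+,\qquad a=p\wedge(p'\vee v),\qquad a'=p+p'-a-e.$$

If $p_o\le p'_o$, then $a_o=a'_o=p_o$ and $a_o+e_o=p'_o$. If $p_o>p'_o$, then $e_o=0$ and $a_o,a'_o\in[p'_o,p_o]$. Hence

$$0\le a,a'\le p,\qquad p\wedge v\le a,\qquad a+e\le p'\vee v. \tag{3}$$

We will split $e$ into two parts that complete $a$ and $a'$ to elements of $\mathcal B$. Define

$$f_a(A)=\min_{Z\supseteq A}\big(f(Z)-a(Z)\big),$$

and define $f_{a'}$ likewise. The function $f_a$ is nondecreasing, and $f_a(\emptyset)=0$ because $a(Z)\le p(Z)\le f(Z)$. It is submodular: if $Z,Z'$ attain the minima for $A,A'$, use $Z\cup Z'$ and $Z\cap Z'$ for $A\cup A'$ and $A\cap A'$. So $f_a$ is a rank function, and so is $f_{a'}$.

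Let $Z,Z'\supseteq A$. Submodularity and $p,p'\in I(f)$ give

$$f(Z)+f(Z')\ge p(Z\cup Z')+p'(Z\cap Z').$$

Since $a,a'\le p$, we also have

$$a(Z)+a'(Z')\le p(Z\triangle Z')+(a+a')(Z\cap Z').$$

Subtracting,

$$f(Z)-a(Z)+f(Z')-a'(Z')\ge e(Z\cap Z')\ge e(A).$$

Thus $e\in I(f_a+f_{a'})$. By Fact 2, $e=y+y'$ with $y\in I(f_a)$ and $y'\in I(f_{a'})$.

Put $q=a+y$ and $q'=a'+y'$. As $y(A)\le f_a(A)\le f(A)-a(A)$, we have $q\in I(f)$, and likewise $q'\in I(f)$. Their sum is $p+p'$, of mass $2$, and each has mass at most $1$. So both lie in $\mathcal B$. The bounds on $q$ follow from $0\le y\le e$ and (3).

It remains to derive the three consequences. If $u\le v$, then $q\wedge u\ge p\wedge u$. If $u\ge v$, then $q\vee u\le p'\vee u$. By (1), these give claims 1 and 2. Claim 3 follows from $c(q)+c(p+p'-q)=c(p)+c(p')$. ∎

### B. Proofs of Section IV

The converse statements in Theorems 1–3 rely on two lemmas. For $w\in\mathbb R^{\mathbb O}$ and $A\subseteq\mathbb O$, let

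$$H(w)=\min_{q\in\mathcal F}w\cdot q,\qquad\mathcal F_w=\{q\in\mathcal F:w\cdot q=H(w)\},\qquad\varphi(A)=H(\mathbf 1_A).$$

Call $(w,A)$ *admissible* if $w\in[0,1]^{\mathbb O}$, $w=1$ on $A$, and $w_j=0$ for some $j$.

**Lemma 2.** *If $\mathcal F$ is not a base polytope, there is an admissible pair $(w,A)$ such that $q(A)>\varphi(A)$ for all $q\in\mathcal F_w$.*

*Proof.* Suppose there is no such pair. Take any $w\in\mathbb R^{\mathbb O}$ and any set $A$ of coordinates at which $w$ is maximal. Then $w\cdot q$ and $q(A)$ have a common minimizer in $\mathcal F$. This is trivial if $w$ is constant. Otherwise, shifting and rescaling $w$ makes the pair admissible without changing $\mathcal F_w$. Consequently,

$$H(w+\lambda\mathbf 1_A)=H(w)+\lambda\varphi(A)\qquad(\lambda\ge0).$$

Let $A_1\supseteq\dots\supseteq A_k$, $\lambda_0\in\mathbb R$ and $\lambda_1,\dots,\lambda_k\ge0$. Adding the terms $\lambda_i\mathbf 1_{A_i}$ in order, we obtain

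$$H\Big(\lambda_0\mathbf 1_{\mathbb O}+\sum_{i\ge1}\lambda_i\mathbf 1_{A_i}\Big)=\lambda_0+\sum_{i\ge1}\lambda_i\varphi(A_i). \tag{4}$$

Since $\mathbf 1_A+\mathbf 1_{A'}=\mathbf 1_{A\cup A'}+\mathbf 1_{A\cap A'}$, this gives

$$\varphi(A)+\varphi(A')\le H(\mathbf 1_A+\mathbf 1_{A'})=\varphi(A\cup A')+\varphi(A\cap A').$$

Therefore $f(A)=1-\varphi(\mathbb O\setminus A)$ is a rank function with $f(\mathbb O)=1$, and

$$B(f)=\{q\in\mathcal D(\mathbb O):q(A)\ge\varphi(A)\ \text{for all }A\}\supseteq\mathcal F.$$

Every vector $w$ can be written as in (4), using its upper level sets. So each $q\in B(f)$ satisfies $w\cdot q\ge H(w)$ for all $w$. As $\mathcal F$ is compact and convex, the separation theorem gives $q\in\mathcal F$. Hence $\mathcal F=B(f)$, a contradiction. ∎

**Lemma 3.** *Let $(w,A)$ be admissible, and let $p\in\mathcal F_w$ satisfy $p(A)>\varphi(A)$. There is a channel with two fixed rows $C_1,C_2$ for which:*

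1. *$p$ is a center;*
2. *all centers, and all minimizers of $E_{C_1}$ over $\mathcal F$, lie in $\mathcal F_w$;*
3. *no $q\in\mathcal F$ with $q(A)\ge p(A)$ minimizes $E_M$ over $\mathcal F$.*

*Proof.* Let $\varepsilon=p(A)/2>0$. Let $x$ equal $p/2$ on $A$ and $0$ elsewhere. Choose $j$ with $w_j=0$, so that $j\notin A$, and let $\nu$ be uniform on $\mathbb O\setminus A$. Define the distributions

$$C_1=p-x+\varepsilon\delta_j,\qquad C_2=p-x+\varepsilon\nu.$$

Both are at total variation distance $\varepsilon$ from $p$. Since $0\le w\le1$, every $q\in\mathcal F$ satisfies

$$r(q)\ge E_{C_1}(q)\ge w\cdot(q-C_1)=w\cdot(q-p)+\varepsilon\ge\varepsilon.$$

Equality holds throughout at $p$, and the last inequality is strict outside $\mathcal F_w$. This proves claims 1 and 2.

The vector $M=C_1\vee C_2$ equals $p/2$ on $A$, and is strictly larger than $p$ at every other coordinate. If $q(A)\ge p(A)$, then $E_M(q)\ge q(A)-M(A)\ge\varepsilon$.

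Now choose $p'\in\mathcal F$ with $p'(A)<p(A)$, and let $\tilde p=(1-\lambda)p+\lambda p'\in\mathcal F$. For small enough $\lambda\in(0,\frac12]$ we have $\tilde p\ge M$ on $A$ and $\tilde p\le M$ elsewhere. Then $E_M(\tilde p)=\tilde p(A)-\varepsilon<\varepsilon$, which proves claim 3. ∎

Take $(w,A)$ from Lemma 2, and apply Lemma 3 to a point $p$ minimizing $q(A)$ over $\mathcal F_w$. By claim 3, no point of $\mathcal F_w$ minimizes $E_M$. Together with claim 2, this gives the following.

**Corollary 1.** *If $\mathcal F$ is not a base polytope, there are two fixed rows $C_1,C_2$ such that no minimizer of $E_M$ over $\mathcal F$ is a center or minimizes $E_{C_1}$ over $\mathcal F$.*

**Proof of Theorem 1.** If $\pi_s=0$, the vulnerabilities do not depend on $q$, so assume $\pi_s>0$. Let $n=|\mathbb S|-1$. For each $o$, let $u^1_o\ge\dots\ge u^n_o$ be the numbers $\pi_tC_{t,o}/\pi_s$, $t\ne s$, in decreasing order, and let $u^0_o$ be their sum. Then $u^0\ge u^1\ge\dots\ge u^n$, and

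$$V_{g_s}(\pi,C^q)=\pi_s|q\vee u^0|,\qquad V_k(\pi,C^q)=\pi_s\Big(\sum_{1\le i<k}|u^i|+|q\vee u^k|\Big).$$

The second identity holds because $V_k$ adds up the $k$ largest joint probabilities in each column. By (1), we need a common minimizer of $E_{u^0},\dots,E_{u^n}$.

Suppose $\mathcal F$ is a base polytope, and let $p^k$ minimize $E_{u^k}$. Put $q^n=p^n$. For $k=n-1,\dots,0$, let $q^k$ be a merge of $(q^{k+1},p^k)$ at $u^k$. By Lemma 1 and induction, $q^k$ minimizes $E_{u^i}$ for all $i\ge k$. So $q^0$ is the required row.

Suppose instead that $\mathcal F$ is not a base polytope. Define

$$\Delta(u,v)=\min_{\mathcal F}(E_u+E_v)-\min_{\mathcal F}E_u-\min_{\mathcal F}E_v.$$

By compactness, $\Delta(u,v)>0$ exactly when $E_u$ and $E_v$ have no common minimizer. Also, $\Delta$ is continuous, since $|E_u(q)-E_{u'}(q)|\le\|u-u'\|_1$.

Corollary 1 gives $\Delta(C_1,M)>0$. For small $\eta>0$, the positive vectors $u=C_1+\eta\mathbf 1_{\mathbb O}$ and $v=M+\eta\mathbf 1_{\mathbb O}$ therefore satisfy $u\le v$ and $\Delta(u,v)>0$. In particular $u\ne v$. Choose a positive integer $N$ with $(v-u)/N\le u$.

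We build a new channel and prior with $\pi_s=1/(1+|v|)$ and $N+1$ other secrets. One has $\pi_tC_t=\pi_su$, and the remaining $N$ have $\pi_tC_t=\pi_s(v-u)/N$. These equations determine the rows and the prior, which sums to $1$. For this instance $u^1=u$ and $u^0=v$, so the two vulnerabilities have no common minimizer. ∎

### C. Proofs of Section V

**Proof of Theorem 2.** For (a)⇒(b), let $p'$ minimize $X$, and let $q$ be a merge of $(p,p')$ at $M$. Lemma 1 with $u=C_t\le M$ gives $\mathrm{tv}(q,C_t)\le\mathrm{tv}(p,C_t)$. With $u=M$ it gives $X(q)\le X(p')$. The distance bounds use only $q\ge p\wedge M$, which justifies the second program in Section V-A.

For (b)⇒(c), take $p$ to be a center. The implication (c)⇒(d) is immediate. Finally, (d)⇒(a) follows from Corollary 1 and (2). ∎

**Proof of Theorem 3.** For sufficiency we adapt the perturbation used in the appendix of [1]. Let $\mathcal F=\{q\in\mathcal D(\mathbb O):q\ge z\}$, and suppose a center $q$ has $q_i>\max(M_i,z_i)$. Remove a small mass from coordinate $i$, keeping this inequality, and spread it evenly over the other coordinates. The result $q'$ is feasible.

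Fix $t\ne s$. Then $q'\wedge C_t\ge q\wedge C_t$. Since $q_i>C_{t,i}$, some $o\ne i$ has $q_o<C_{t,o}$, and the inequality is strict at that coordinate. By (1), all the distances decrease strictly, a contradiction.

So every center satisfies $z\le q\le M\vee z$, and thus $X(q)=|M\vee z|$. This value is a lower bound for $X$ on $\mathcal F$.

For necessity, let $z_i=\min_{q\in\mathcal F}q_i$. Fix $j$, and let $p\in\mathcal F$ maximize the $j$-th coordinate. Then $p\in\mathcal F_w$ for $w=\mathbf 1_{\mathbb O\setminus\{j\}}$. If $p_i>z_i$ for some $i\ne j$, Lemma 3 with $A=\{i\}$ gives a channel for which $p$ is a center that does not minimize $X$. Hence $p=z+(1-|z|)\delta_j$.

As $j$ varies, these points have convex hull $\{q\in\mathcal D(\mathbb O):q\ge z\}$. So $\mathcal F$ contains this set. The reverse inclusion holds by the definition of $z$. ∎

**Proof of Proposition 2.** Let $L=\bigwedge_{t\ne s}C_t$. The Doeblin coefficient of $C^q$ is $1-E_L(q)$. Let $p$ minimize $E_L$, let $p'$ be simultaneously optimal, and let $q^1$ be a merge of $(p,p')$ at $L$. Since $L\le C_t\le M$, the row $q^1$ minimizes $E_L$, $r$ and $X$. If $\gamma(C^q)=\infty$ throughout $\mathcal F$, we are done.

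For finite $\gamma\ge1$, the condition $\gamma(C^q)\le\gamma$ is equivalent to

$$M\le\gamma L\qquad\text{and}\qquad M/\gamma\le q\le\gamma L.$$

These sublevel sets are closed. So in the remaining case some $p''\in\mathcal F$ attains a finite minimum $\gamma$.

Let $q^2$ be a merge of $(q^1,p'')$ at $\gamma L$, and let $q^3$ be a merge of $(p'',q^2)$ at $M/\gamma$. Then $q^2\le\gamma L$, and

$$M/\gamma\le q^3\le q^2\vee(M/\gamma)\le\gamma L.$$

So $q^3$ minimizes the privacy ratio. Neither merge increases $E_u$ for $M/\gamma\le u\le\gamma L$. This range contains $L$, $M$ and all the $C_t$, so $q^3$ keeps the optimality properties of $q^1$. ∎

**Proof of Proposition 3.** Here let $M=\bigvee_{t\notin P}C_t$. Let $(p'_s)_{s\in P}$ be feasible rows that jointly minimize the $g_{\mathrm x}$-capacity $|M\vee\bigvee_sp'_s|$. For each $s\in P$, let $p_s\in\mathcal F_s$ minimize $\max_{t\notin P}\mathrm{tv}(p_s,C_t)$. The rows $(p_s)$ jointly minimize $d_P$.

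Let $q_s\in\mathcal F_s$ be a merge of $(p_s,p'_s)$ at $M$. Then $M\vee\bigvee_sq_s\le M\vee\bigvee_sp'_s$, and $\mathrm{tv}(q_s,C_t)\le\mathrm{tv}(p_s,C_t)$ for all $t\notin P$. The claim follows from Fact 1. ∎

### D. Proofs of Section VI

**Proof of Theorem 4.** Put $x=\alpha-1$ and $y=\beta-1$. For $\rho\in(0,1)$, consider the condition

$$\exists\lambda\in[0,1]:\qquad\lambda\,\frac\rho2\le x,\qquad(1-\lambda)\,\frac{1-\rho}{1+\rho}\le y. \tag{5}$$

It holds exactly when $2x/\rho+y(1+\rho)/(1-\rho)\ge1$, which rearranges to

$$\frac x\rho+\frac y{1-\rho}\ge\frac\beta2.$$

The infimum of the left side over $\rho\in(0,1)$ is $(\sqrt x+\sqrt y)^2$. So the inequality in the theorem says precisely that (5) holds for all $\rho\in(0,1)$.

*Sufficiency.* Let $q^0$ minimize $X$, let $q^1$ be a center, and set

$$\rho=\frac{2Y^*}{Y(q^0)}-1.$$

Since $1\le Y^*\le Y(q^0)\le2$, we have $\rho\in[0,1]$. From $M\ge C_t$ we get two estimates:

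$$X^*=|q^0\vee M|\ge\max_{t\ne s}|q^0\vee C_t|=Y(q^0),$$

$$X(q^1)-X^*\le X(q^1)-|M|=E_M(q^1)\le r(q^1)=Y^*-1.$$

Therefore

$$\frac{X(q^1)}{X^*}-1\le\frac{Y^*-1}{Y(q^0)}\le\frac{Y^*}{Y(q^0)}-\frac12=\frac\rho2,\qquad\frac{Y(q^0)}{Y^*}-1=\frac{1-\rho}{1+\rho}.$$

The first bound proves the claim that every center has ratio at most $3/2$. If $\rho=0$, then $q^1$ is simultaneously optimal, and if $\rho=1$, then $q^0$ is. Otherwise take $\lambda$ from (5). By convexity of $X$, $Y$ and $\mathcal F$, the row $(1-\lambda)q^0+\lambda q^1$ is feasible and has the required ratios.

*Necessity.* Fix $\rho\in(0,1)$ and an integer $N\ge1/\rho$. Let $\mathbb O=\{a,a',1,\dots,N\}$, with fixed rows

$$\delta_a\qquad\text{and}\qquad(1-\tfrac1N)\delta_a+\tfrac1N\delta_i\quad(1\le i\le N).$$

Let $\mathcal F$ be the segment of distributions

$$q^\lambda=\frac{1-\lambda}N\sum_{i=1}^N\delta_i+\lambda(1-\rho)\delta_a+\lambda\rho\,\delta_{a'},\qquad\lambda\in[0,1].$$

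Here $M_a=1$, $M_{a'}=0$ and $M_i=1/N$, so $X(q^\lambda)=2+\lambda\rho$.

The overlap $|q^\lambda\wedge\delta_a|$ is $\lambda(1-\rho)$. The overlap with each other row is at least as large, because $1-\rho\le1-1/N$. So $Y(q^\lambda)=2-\lambda(1-\rho)$.

Thus $X^*=2$, $Y^*=1+\rho$, and

$$\frac{X(q^\lambda)}{X^*}=1+\lambda\frac\rho2,\qquad\frac{Y(q^\lambda)}{Y^*}=1+(1-\lambda)\frac{1-\rho}{1+\rho}.$$

Achieving $(\alpha,\beta)$ on this instance is exactly condition (5).

Finally, for $\alpha=\beta$ the inequality in the theorem reads $4(\alpha-1)\ge\alpha/2$, that is, $\alpha\ge8/7$. ∎

**Proof of Theorem 5.** Let $p$ minimize $r$ and $p'$ minimize $X$ over $\mathcal F(b)$. Let $q\in\mathcal B$ be a merge of $(p,p')$ at $M$. Lemma 1 gives $r(q)\le r(p)$, $X(q)\le X(p')$ and $c_i(q)\le2b_i$ for all $i$. The three capacities other than $X$ are nondecreasing in $r$, so all four bounds follow. Proposition 4 shows that the factor $2$ is necessary. ∎

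### E. Proof of Section VII

**Proof of Proposition 4.** Every padding $q$ of $\hat q$ has $q_1+q_2\le\frac12$. Hence

$$c(q)=1-q_1-(q_1+q_2)+q_4\ge\tfrac12-q_1+q_4. \tag{6}$$

Since $M=(0,\frac12,\frac12,1)$, we have $X(q)\ge2+q_1$. The fixed row $\delta_4$ gives $Y(q)\ge2-q_4$. Combining these with (6),

$$X(q)+Y(q)\ge\tfrac92-c(q)\qquad\text{for all }q\in\mathcal B. \tag{7}$$

If $c(q)\le\frac12$, then (6) gives $q_4\le q_1\le\frac12$. So $X\ge2$ and $Y\ge\frac32$ on $\mathcal F(b)$. The paddings $(0,\frac12,\frac12,0)$ and $(\frac12,0,0,\frac12)$ both cost $\frac12$. The first has $X=2$ and the second has $Y=\frac32$. This determines $X^*$ and $Y^*$.

If $q\in\mathcal F(b)$ has both ratios at most $\theta$, then (7) gives $\frac72\theta\ge4$, so $\theta\ge8/7$. If $q\in\mathcal B$ has $X(q)\le2$ and $Y(q)\le\frac32$, then (7) gives $c(q)\ge1=2b$. ∎
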